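\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\frec}{f^{\mathrm{rec}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Two Examples of Almost-Everywhere Divergence for Polyak-Type Step Sizes in Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
You and Li proved best-iterate guarantees for two Polyak-type step sizes for mirror descent.
We show by one-dimensional examples that neither guarantee extends to the whole sequence.
On a Kelly betting problem with the entropic mirror map, their first algorithm with a constant gap $\delta\le1$ places only $O(\log n\,(\log\log n)^2)$ of its first $n$ iterates in any given sublevel set, from almost every starting point.
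On $f(x)=x^2$, their second algorithm with the Euclidean mirror map and $c=1$ has unbounded iterates from almost every starting point, provided that its path budget is large compared with the initial distance or with the square root of the initial gap.
\end{abstract}

\section{Introduction}

Consider minimizing a proper closed convex function $f$ over a closed convex set $\mathcal X\subseteq\R^d$ by mirror descent with the step size
\begin{equation}
\eta_k=\frac{f(x_k)-\hat f_k}{c\,\|g(x_k)\|_*^2},\qquad c>\frac12, \label{eq_step}
\end{equation}
where $g(x_k)$ is a subgradient and $\hat f_k$ is a target value.
Polyak \cite{Polyak} took the optimal value $f^\star$ as the target.
You and Li \cite{YouLi} gave two rules that do not use $f^\star$.
The first generalizes a rule of Nedi\'c and Bertsekas \cite{NB} and guarantees $\inf_kf(x_k)\le f^\star+\delta$ for a chosen $\delta>0$.
The second generalizes Br\"annlund's level method, analyzed by Goffin and Kiwiel \cite{GK}, and guarantees $\inf_kf(x_k)=f^\star$.

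Both guarantees concern the best iterate.
One might hope for more.
A motivation in \cite{YouLi} is that projected gradient descent can stall at the boundary in portfolio selection, so one would like mirror descent to stay away from the boundary most of the time.
The targets of the second algorithm converge to $f^\star$, so one would like its iterates to converge as they do under Polyak's rule.

We show that both hopes fail on very simple problems, and for typical starting points.
\begin{enumerate}
\item Run the first algorithm with a constant gap $\delta\in(0,1]$, any $c>1/2$, and the entropic mirror map on $f(x)=-\frac12\log x-\frac12\log(1-x)$.
From almost every starting point, only $O(\log n\,(\log\log n)^2)$ of the first $n$ iterates lie in any given sublevel set.
Moreover, $f$ is unbounded along the running averages (Theorem~\ref{thm_first}).
\item Run the second algorithm with $c=1$, the Euclidean mirror map, initial gap $\delta_1$, and path budget $B$ on $f(x)=x^2$.
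The iterates are unbounded for almost every $x_1$ with $\min\{|x_1|,\sqrt{\delta_1}\}\le10^{-4}B$ (Theorem~\ref{thm_second}).
This is the classical level method itself.
\end{enumerate}
In both examples the gradient vanishes at the minimizer.
Appendix~\ref{app} gives a complementary result: if there is an interior minimizer and the subgradients along the run stay away from zero, then the second algorithm does converge.

The closest earlier work we know of is by Orabona and D'Orazio \cite[Section 6]{OD}, who study Euclidean steps with a \emph{fixed} target below $f^\star$.
They show that the minimizer can be unstable, construct a cycle with a suboptimal average, and prove that on a one-dimensional quadratic only a null set of starting points converge to the minimizer.
Theorem~\ref{thm_second} shows that divergence persists when the error in the target tends to zero.
Theorem~\ref{thm_first} shows that in the entropic geometry the iterates can leave every sublevel set for all but a nearly logarithmic number of steps.
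Bolte and Pauwels \cite{BP} obtain non-convergence of mirror descent from a specially constructed mirror map, whereas our mirror maps are the standard ones.
Kunstner et al.\ \cite{KDPT} prove rates for a different Polyak-type rule with known optimal value.

Our tools come from one-dimensional dynamics.
The first example is an intermittent map, as in Pomeau and Manneville \cite{PM}.
The second uses the classical conjugacy between Newton's method for $x^2+1$ and angle doubling; see Strang \cite{Strang}.
We also borrow the comparison of parameter and phase derivatives from Benedicks and Carleson \cite{BC}, and the idea of a growth lemma from the theory of billiards \cite{CM}.
Ergodic theorems for a fixed map do not apply directly, because each algorithm chooses its current map from the past of the orbit.
Most of the work goes into controlling this feedback.

\section{Problem Formulation and Useful Facts}

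\subsection{The Two Algorithms}

Let $D_h$ be the Bregman divergence of a mirror map $h$, and let $\frec_k=\min_{i\le k}f(x_i)$ be the \emph{record}.
Both algorithms stop if $g(x_k)=0$ and otherwise set
\[
x_{k+1}\in\argmin_{y\in\mathcal X}\ \eta_k\langle g(x_k),y\rangle+D_h(y,x_k),
\]
with $\eta_k$ as in \eqref{eq_step}.

The \emph{first algorithm} takes $\hat f_k=\frec_k-\delta_k$.
It sets $\delta_{k+1}=\gamma\delta_k$ if $f(x_{k+1})\le\hat f_k$, and $\delta_{k+1}=\max\{\beta\delta_k,\delta\}$ otherwise.
Here $\delta_1\ge\delta>0$, $\beta<1$, and $\gamma\ge1$.
The choice $\delta_1=\delta$, $\gamma=1$ gives the \emph{constant gap} $\delta_k\equiv\delta$.

The \emph{second algorithm} runs in \emph{phases}.
Each phase has a gap $\delta$ and uses the target $R-\delta$, where $R$ is the record at the start of the phase.
The first phase starts at time $1$ with gap $\delta_1$.
Let $s_i=c\eta_i\|g(x_i)\|_*$, and let $\sigma_k$ be the sum of $s_i$ over the steps of the current phase up to the arrival at $x_k$.
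If $f(x_k)\le R-\delta/2$, a new phase starts at time $k$ with the same gap; we call this a \emph{descent}.
Otherwise, if $\sigma_k>B$, a new phase starts at time $k$ with gap $\delta/2$; we call this a \emph{halving}.

\subsection{Assumptions and Useful Facts}\label{sec_assumptions}

The assumptions in \cite{YouLi} are as follows.
The minimum $f^\star$ is finite and attained.
The function $h$ is Legendre, and $\mathcal X\cap\dom f$ lies in the closure of $\dom h$.
The set $U=\mathcal X\cap\inte\dom h$ contains $x_1$ and lies in the relative interior of $\dom f$.
On $U$, the function $h$ is $1$-strongly convex with respect to $\|\cdot\|$, and $g$ is bounded on compact subsets.
Both of our examples satisfy these assumptions.

The next two facts are used only in the appendix.
First, by \cite[Lemma 2.4]{YouLi}, the iterates stay in $U$ and
\begin{equation}
D_h(y,x_{k+1})\le D_h(y,x_k)-\eta_k\bigl(f(x_k)-f(y)\bigr)+\tfrac12\eta_k^2\|g(x_k)\|_*^2,\quad\forall y\in U. \label{eq_standard}
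\end{equation}
Second, if $y\in\inte\dom h$ and a sequence $z_k\in\inte\dom h$ tends to a boundary point of $\dom h$, then $D_h(y,z_k)\to\infty$ \cite[Theorem 3.8(i)]{BB}.

Throughout, ``almost every'' refers to Lebesgue measure.

\section{First Algorithm}

\subsection{Example and Divergence Result}

Let $\mathcal X=[0,1]$ with the norm $|\cdot|$, and let
\begin{equation}
f(x)=-\tfrac12\log x-\tfrac12\log(1-x),\qquad h(x)=x\log x+(1-x)\log(1-x). \label{eq_kelly}
\end{equation}
This is the Kelly problem for a race between two equally likely horses, where $x$ is the fraction bet on the first.

\begin{thm}\label{thm_first}
Run the first algorithm on \eqref{eq_kelly} with $c>1/2$ and a constant gap $\delta\in(0,1]$.
For almost every $x_1\in(0,1)$, the algorithm does not stop, $\inf_kf(x_k)=f^\star$, and the following hold.
\begin{enumerate}
\item For every $M$, we have $\#\{k\le n:f(x_k)\le M\}=O\bigl(\log n\,(\log\log n)^2\bigr)$.
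\item We have $\limsup_{n\to\infty}f\bigl(\frac1n\sum_{k\le n}x_k\bigr)=\infty$.
\end{enumerate}
\end{thm}

The implied constant may depend on $x_1$, $M$, $c$, and $\delta$.
The idea is that an iterate at distance $t$ from the minimizer is thrown exponentially close to the boundary, and needs $\exp(\Theta(1/t))$ steps to return.
We must show that close approaches occur often enough.

\subsection{Proof of Theorem \ref{thm_first}}

In this section, $C$ and $\kappa$ denote positive constants that depend only on $c$ and $\delta$ and may change from line to line.
Use the dual coordinate $\theta=\log(x/(1-x))$, and define
\[
F(\theta)=\log\cosh(\theta/2),\qquad G(\theta)=c\sinh\theta,\qquad A(\theta)=\theta G(\theta)-F(\theta).
\]
Then $f(x)-f^\star=F(\theta)$ and $f'(x)=\sinh\theta$.
A step of the algorithm is therefore the map
\[
T(\theta)=T_\Delta(\theta)=\theta-\frac{F(\theta)+\Delta}{G(\theta)}=\frac{A(\theta)-\Delta}{G(\theta)},
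\]
with $\Delta=\delta-\min_{i\le k}F(\theta_i)$ at time $k$.
Since $F'$ is concave on $[0,\infty)$, we have $\theta F'\le2F\le\theta^2/4$.
It follows that
\begin{equation}
4F\le\theta G,\qquad 3F\le\tfrac34\theta G\le A\le\theta G. \label{eq_FGA}
\end{equation}

\begin{lem}\label{lem_T}
Let $0<\Delta\le1$.
The map $T$ is odd and increases from $-\infty$ to $\infty$ on $(0,\infty)$.
For $\theta\ne0$,
\[
|\theta|\,T'(\theta)\ge\frac{A(\theta)+\Delta}{|G(\theta)|}\ge\frac34|\theta| .
\]
If $A(T(\theta))<\Delta/3$, then $\Delta/3<A(\theta)<3\Delta$.
\end{lem}

\begin{proof}
On $(0,\infty)$, the function $F/\theta^2$ decreases and $G/\theta$ increases.
Hence $A/(\theta G)$ and $A$ increase, and $\theta(A/G)'\ge A/G$.
Also $\theta G'\ge G$.
These facts and \eqref{eq_FGA} give the first two claims.

Define $0<\theta_-<\theta_+$ by $A(\theta_-)=\Delta/3$ and $A(\theta_+)=3\Delta$.
By \eqref{eq_FGA}, we have $T(\theta_-)\le-3\theta_-/2$ and $T(\theta_+)\ge\theta_+/2$.
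Also $\theta_+\sinh\theta_+\le8$, so $\theta_+<2.1$.
Therefore
\[
A(\theta_+/2)\ge\frac{3A(\theta_+)}{16\cosh(\theta_+/2)}>\frac{A(\theta_+)}9=A(\theta_-),
\]
and so $T(\theta_+)>\theta_-$.
By monotonicity, $|T(\theta)|<\theta_-$ forces $\theta_-<|\theta|<\theta_+$.
\end{proof}

Define $t_*>0$ by $2t_*G(t_*)=\delta$.
If the current iterate holds the record and $|\theta|=t$, then the next iterate has modulus $|t-\delta/G(t)|$.
For $t>t_*$ this is a new record.
The map $t\mapsto|t-\delta/G(t)|$ pulls null sets back to null sets.
Its only fixed point is $t_*$, and it sends points just above $t_*$ below $t_*$.
So almost every run reaches a record with modulus in $(0,t_*)$, and by symmetry it suffices to treat almost every $\theta_1=t\in(0,t_*)$.

For such $t$, put $\Delta=\Delta(t)=\delta-F(t)$.
By \eqref{eq_FGA},
\begin{equation}
\Delta>7F(t),\qquad \tfrac78\delta<\Delta<\delta,\qquad A(t)<\Delta. \label{eq_Delta}
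\end{equation}
Consider the orbit with the record frozen: $y_0=t$ and $y_{k+1}=T_{\Delta(t)}(y_k)$.
It agrees with the run up to the first $k$ with $|y_k|<t$.
Write $y_k'=dy_k/dt$ and
\[
A_k=A(y_k),\qquad D_k=\prod_{i<k}T'(y_i),\qquad q_k=D_k/|y_k| .
\]
Lemma~\ref{lem_T} gives
\begin{equation}
\frac{q_{k+1}}{q_k}\ge\frac{A_k+\Delta}{|A_k-\Delta|}\ge1,\qquad\text{and}\qquad q_{k+1}\ge2q_k\ \text{ if }A_{k+1}<\Delta/3. \label{eq_q}
\end{equation}
The next lemma shows that the dependence of the target on $t$ cannot cancel the expansion.

\begin{lem}\label{lem_transversal}
If $y_0,\dots,y_{n-1}\ne0$, then $\frac27D_n\le y_n'\le2D_n$.
If $|y_k|\ge t$ for all $k<n$, then $y_n'\ge\frac23D_n$.
\end{lem}

\begin{proof}
We have $y_{k+1}'=T'(y_k)y_k'+F'(t)/G(y_k)$.
Hence
\[
\frac{y_n'}{D_n}=1+F'(t)\sum_{k<n}\operatorname{sgn}(y_k)\,b_k,\qquad b_k=\frac1{|G(y_k)|D_{k+1}}\le\frac1{q_k(A_k+\Delta)} .
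\]
By \eqref{eq_q},
\[
2\min\{A_k,\Delta\}\,b_k\le q_k^{-1}-q_{k+1}^{-1}.
\]
Since $q_0^{-1}=t$, the terms $b_k$ with $A_k\ge\Delta/3$ sum to at most $3t/(2\Delta)$.
If $k\ge1$ and $A_k<\Delta/3$, then $\Delta b_k\le q_k^{-1}\le q_{k-1}^{-1}-q_k^{-1}$, so these terms sum to at most $t/\Delta$.
The term $k=0$ enters with a positive sign and is at most $t/\Delta$.
As $tF'(t)\le2F(t)<2\Delta/7$, the first claim follows.

Under the second hypothesis, $\min\{A_k,\Delta\}\ge3F(t)$ for all $k<n$.
Then $F'(t)\sum_kb_k\le tF'(t)/(6F(t))\le1/3$.
\end{proof}

In particular, only countably many $t$ have some $y_k=0$, and we disregard them.
Let $a=a(\Delta)$ be the positive zero of $T$; it satisfies $\kappa\le a\le C$.
The orbit changes sign exactly when $|y_k|<a$.
Let $0=n_0<n_1<\cdots$ be these \emph{crossing times}.
For $n_i<k<n_{i+1}$, the modulus $|y_k|$ decreases in the next step by $(F(y_k)+\Delta)/|G(y_k)|$, which is bounded below on bounded sets.
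So, for each $K$, there is a constant $C_K$ such that
\begin{equation}
\#\{k:n_i\le k<n_{i+1},\ |y_k|\le K\}\le C_K. \label{eq_CK}
\end{equation}

A \emph{cylinder of rank $N\ge1$} is a maximal open interval in $(0,t_*)$ on which $n_1,\dots,n_N$ are constant and $y_0,\dots,y_{n_N}$ do not vanish.
We call it \emph{full} if $t_*$ is not one of its endpoints.

\begin{lem}\label{lem_distortion}
There is $\lambda>1$ such that the following hold on every cylinder of rank $N$.
We have $y_{n_N}'\ge\kappa\lambda^N$.
Each of $y_{n_N}'$ and $|y_{n_i}|$, $0\le i<N$, varies by a factor of at most $C$.
If the cylinder is full, then $|y_{n_N}|$ maps it onto an interval $(0,a')$ with $\kappa\le a'\le C$.
\end{lem}

\begin{proof}
We have
\[
T'=1-\frac{F'}G+\frac{(F+\Delta)G'}{G^2}.
\]
Put $w=|\partial_\theta\log T'|+|\partial_\Delta\log T'|$.
The function $\theta^2T'$ extends smoothly and positively to $\theta=0$.
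As $|\theta|\to\infty$, we have $T'-1\sim|\theta|e^{-|\theta|}/c$ and $w=O(|\theta|e^{-|\theta|})$.
So there is $K$ such that
\[
w\le CT'\ \text{ for }|\theta|\le K,\qquad 0<w\le C(T'-1)\ \text{ for }|\theta|>K .
\]
By \eqref{eq_CK} and $T'\ge3/4$, we get $\kappa D_{n_i}\le D_k\le CD_{n_{i+1}}$ for $n_i\le k\le n_{i+1}$.
It follows that
\begin{equation}
\sum_{n_i\le k<n_{i+1}}w(y_k)D_k\le CD_{n_{i+1}}. \label{eq_w}
\end{equation}
Indeed, there are boundedly many terms with $|y_k|\le K$, each at most $CD_{k+1}$.
The other terms are consecutive and at most $C(D_{k+1}-D_k)$.

A step that arrives at a crossing time starts in a fixed compact subset of $\R\setminus\{0\}$.
On that set the ratio in \eqref{eq_q} is at least some $\lambda>1$.
Thus, for $i<j$,
\begin{equation}
D_{n_j}\ge\tfrac34D_{n_j-1}\ge\kappa q_{n_j-1}\ge\kappa\lambda^{j-i}q_{n_i}\ge\kappa\lambda^{j-i}D_{n_i}. \label{eq_geometric}
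\end{equation}
With Lemma~\ref{lem_transversal}, this proves the first claim.
It also shows that $D_k\ge\kappa$ for all $k$.
Since $|\Delta'(t)|\le1/2$, Lemma~\ref{lem_transversal}, \eqref{eq_w}, and \eqref{eq_geometric} give
\[
\sum_{k<n_N}\Bigl|\frac d{dt}\log T_{\Delta(t)}'(y_k(t))\Bigr|\le C\sum_{k<n_N}w(y_k)D_k\le CD_{n_N}\le Cy_{n_N}' .
\]
Since $|y_{n_N}|<a$, the right side has integral at most $C$ over the cylinder.
So $D_{n_N}$, and hence $y'_{n_N}$, varies by a bounded factor, and so does each $T'(y_k)$ with $k<n_N$.
As $T'(\theta)$ is comparable to $\theta^{-2}$ for $|\theta|<a$, the second claim follows.
In particular, $0$ is not an endpoint of the cylinder.

Put $n=n_N$.
At an endpoint other than $t_*$, some $y_k$ with $k\le n+1$ vanishes, since otherwise the cylinder could be extended.
The first such $k$ is not less than $n$, for then $|y_n|$ would tend to infinity.
Both $y_n$ and $y_{n+1}$ are strictly increasing on the cylinder, so each vanishes at no more than one endpoint.
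On a full cylinder, therefore, $|y_n|$ tends to $0$ at one end and to $a$ at the other.
\end{proof}

Let $\nu(t)$ be the least $N\ge1$ with $|y_{n_N}|<t$, and let $\Phi(t)=|y_{n_{\nu(t)}}|$.
Thus $\Phi(t)$ is the modulus of the next record.

\begin{lem}\label{lem_tail}
We have $\nu(t)<\infty$ for almost every $t$.
For all small $\tau>0$ and all $N\ge1$,
\[
|\{t\in[\tau,2\tau]:\nu(t)>N\}|\le Ce^{-\kappa\tau N}.
\]
\end{lem}

\begin{proof}
Fix $\tau\in(0,t_*)$ and a full cylinder $J$ of rank $N_0$.
For $N\ge N_0$, let $U_N$ be the union of the cylinders of rank $N$ in $J$ that contain some $t\ge\tau$ with $\nu(t)>N$.
By Lemma~\ref{lem_distortion}, we have $|y_{n_N}|\ge\tau/C$ throughout $U_{N+1}$.
By the same lemma, this inequality fails on a fraction at least $\kappa\tau$ of each cylinder of rank $N$ in $J$.
Hence $|U_N|\le(1-\kappa\tau)^{N-N_0}|J|$.

The lengths of cylinders tend to zero with their rank, so every $t$ under consideration lies in a full cylinder.
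Letting $N\to\infty$ and then $\tau\to0$ proves the first claim.
For small $\tau$, every cylinder of rank one that meets $[\tau,2\tau]$ is full.
Summing over these cylinders proves the second claim.
\end{proof}

Let $\mu$ be the measure $dt/t$.

\begin{lem}\label{lem_records}
For $0<\tau<t_*$ and every measurable $Y\subseteq[\tau,t_*)$,
\[
\sum_{m\ge0}(5/4)^m\mu(\Phi^{-m}Y)\le C\tau^{-C}\mu(Y).
\]
\end{lem}

\begin{proof}
A \emph{branch} is a connected component of
\[
\{t\in(0,t_*):\ |y_k|>t\text{ for }0<k<n,\ \ 0<|y_n|<t\}
\]
for some $n$.
If $|y_k|=t$ for some $k>0$, then the sequence $|y_i|$ is periodic.
So the branches partition the domain of $\Phi$, and each lies in a cylinder whose last crossing time is $n$.

On a branch $J$ we have $tq_n\ge2$ by \eqref{eq_q}.
Indeed, the first step supplies the factor $2$ if $A(t)\ge\Delta/3$, and the last step supplies it otherwise.
Lemma~\ref{lem_transversal} now gives $t|\Phi'|/\Phi\ge4/3$.
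In particular, $\Phi(t)/t$ is strictly monotone on $J$.

At an endpoint $t$ of $J$, either $y_n=0$, or $|y_k|=t$ for some $1\le k\le n$.
(The endpoint $t_*$ falls under the second case, with $k=1$.)
In the second case, periodicity gives $|y_n|\ge t$, and so $|y_n|=t$.
Thus $\Phi(t)/t$ tends to $0$ at one end of $J$ and to $1$ at the other, and $\Phi(J)=(0,t_J)$ for an endpoint $t_J$ of $J$.
By Lemma~\ref{lem_distortion}, $1/|\Phi'|\le C|J|/t_J\le C\mu(J)$ on $J$.
Therefore
\[
\epsilon_J:=\sup_J\frac{\Phi}{t|\Phi'|}\le\min\{3/4,\,C\mu(J)\},\qquad\mu(J\cap\Phi^{-1}Y)\le\epsilon_J\,\mu(Y).
\]

Orbits of $\Phi$ decrease.
So the sequence of branches that an orbit visits is determined by how often it visits each one.
The sum in the lemma is therefore at most
\[
\mu(Y)\prod_J\bigl(1-\tfrac54\epsilon_J\bigr)^{-1}\le\mu(Y)\exp\Bigl(C\sum_J\mu(J)\Bigr),
\]
where $J$ runs over the branches that meet $[\tau,t_*)$.
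These branches are disjoint and lie in $[\tau/C,t_*)$ by Lemma~\ref{lem_distortion}.
The claim follows.
\end{proof}

By Lemma~\ref{lem_records}, $\Phi$ pulls null sets back to null sets.
Hence, for almost every $t$, all the records $t_m=\Phi^m(t)$ exist and the run does not stop.
We claim that there are constants $\kappa_1,C_1>0$ such that, for almost every $t$ and all large $m$,
\begin{equation}
t_m\le e^{-\kappa_1m},\qquad\nu(t_m)\le C_1t_m^{-1}\log(1/t_m). \label{eq_as}
\end{equation}
For the first bound, apply Lemma~\ref{lem_records} to $Y=[e^{-\kappa_1m},t_*)$.
It gives $\mu(\Phi^{-m}Y)\le Cm(4/5)^me^{C\kappa_1m}$, which is summable for small $\kappa_1$.
For the second, let $Y_\tau$ be the set of $t\in[\tau,2\tau]$ with $\nu(t)>C_1t^{-1}\log(1/t)$.
For small $\tau$, Lemma~\ref{lem_tail} gives $\mu(Y_\tau)\le C\tau^{\kappa C_1-1}$.
If $C_1$ is large, Lemma~\ref{lem_records} shows that $\mu(\Phi^{-m}Y_\tau)$ is summable over $m$ and over small dyadic $\tau$.
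The Borel--Cantelli lemma proves \eqref{eq_as}.
In particular, $\inf_kf(x_k)=f^\star$ and
\begin{equation}
\sum_{i\le m}\nu(t_i)=O\bigl(t_m^{-1}\log^2(1/t_m)\bigr). \label{eq_crossings}
\end{equation}

Call the part of the run from the record $t_m$ until just before the record $t_{m+1}$ the $m$th \emph{stretch}.
It contains $\nu(t_m)$ crossing times.
Its first step leads to the modulus
\[
H_m=\delta/G(t_m)-t_m\sim\delta/(ct_m),
\]
which is the largest modulus in the stretch.
At a large modulus $H$, the length of a step is comparable to $He^{-H}$.
So, for large $m$, the first step is followed by at least $\kappa e^{H_m}/H_m$ consecutive iterates of one sign with modulus at least $H_m-1$.
Call these iterates the \emph{stall} of the stretch.
Also, consecutive crossing times in the stretch are at most $Ce^{H_m}$ apart.

To prove the first assertion, note that $f(x)\le M$ implies $|\theta|\le K$ for some $K$.
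Given a large $n$, let $m$ be the last stretch whose stall is complete by time $n$.
Then $1/t_m=O(\log n)$.
Later stretches contribute at most one iterate with $|\theta|\le K$ by time $n$.
By \eqref{eq_CK} and \eqref{eq_crossings}, the total number of such iterates is $O(\log n\,(\log\log n)^2)$.

To prove the second, note that by \eqref{eq_as} there are infinitely many $m$ with $t_{m+1}\le e^{-\kappa_1/2}t_m$.
The time elapsed before stretch $m+1$ is at most $e^{(1+o(1))H_m}$.
For these $m$, this is negligible compared with the length of the next stall.
At the ends of those stalls, the distance from the average of the $x_k$ to $\{0,1\}$ therefore tends to zero.
This completes the proof. \qed

\section{Second Algorithm}

\subsection{Example and Divergence Result}

\begin{thm}\label{thm_second}
Let $\mathcal X=\R$, $f(x)=x^2$, and $h(x)=x^2/2$.
Run the second algorithm with $c=1$ and any $\delta_1,B>0$.
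For almost every $x_1$ satisfying
\begin{equation}
\min\{|x_1|,\sqrt{\delta_1}\}\le10^{-4}B, \label{eq_condition}
\end{equation}
the algorithm does not stop and $\sup_k|x_k|=\infty$.
\end{thm}

For every choice of $\delta_1$ and $B$, the theorem thus covers almost every point near the minimizer.
If $\delta_1\le10^{-8}B^2$, it covers almost every point of $\R$.
We do not know whether \eqref{eq_condition} can be dropped.
The theorem also holds for $\|x\|_2^2$ on $\R^d$, with $\|x_1\|_2$ in place of $|x_1|$, since the iterates stay on a line.

\begin{rem}
The following heuristic explains the proof.
In a late phase, a step is longer than $M$ with probability of order $\sqrt\delta/M$.
The mean length of the shorter steps is of order $\sqrt\delta\log(1/\delta)$.
So a long step occurs before the budget $B$ is spent with probability of order $1/\log(1/\delta)$.
Since $\delta$ is halved each time, these probabilities form a harmonic series, which diverges.
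\end{rem}

\subsection{Proof of Theorem \ref{thm_second}}

Put $t=x_1$, and let primes denote derivatives in $t$.
In a given phase, let $j$ be the first index with $x_j^2=R$, and put $\Delta=\delta-R$.
The iteration is
\begin{equation}
x_{k+1}=\frac{x_k^2-\Delta}{2x_k},\qquad s_k=|x_{k+1}-x_k|=\frac{x_k^2+\Delta}{2|x_k|}\ge\frac{\delta}{4|x_k|}. \label{eq_newton}
\end{equation}
Every phase of a run that does not stop is finite.
Otherwise its path would have length at most $B$, while its steps would be bounded below by \eqref{eq_newton}.

Fix a finite sequence of \emph{decisions}, namely the times and types of the phase changes and the indices $j$.
Then each $x_k$ is a rational function of $t$.
By induction, this function is $t+O(1/t)$ as $t\to\infty$, so it is not constant.
Each decision is determined by the signs of finitely many rational functions.
Hence, outside a countable set of $t$, all $x_k$ and $x_k'$ are nonzero and the decisions up to any given time are locally constant.
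We disregard that countable set and the points $t=\pm10^{-4}B$, and we assume \eqref{eq_condition}.

\paragraph{Regular phases.}
While discussing a single phase, number its iterates $0,\dots,n$, so that iterate $n$ starts the next phase.
The subscript $+$ refers to the start of the next phase.
When $\Delta>0$, put
\[
\rho=R/\Delta,\qquad u_i=x_i/\sqrt\Delta=\cot\varphi_i,\qquad r=\sqrt{R_+/\Delta}=\min\{\sqrt\rho,|u_1|,\dots,|u_n|\},
\]
with $\varphi_i\in\R/\pi\Z$.
Then
\[
u_{i+1}=\tfrac12(u_i-1/u_i),\qquad\varphi_{i+1}=2\varphi_i,\qquad s_i=\sqrt\Delta/|\sin2\varphi_i| .
\]

A phase is \emph{fresh} if it starts at time $j$, and \emph{regular} if $|x_0|\sqrt R\le\Delta$.
A regular phase has $\sqrt\rho\le|u_0|\le1/\sqrt\rho$, so $\rho\le1$ and $\delta/2\le\Delta\le\delta$.
It cannot end by a descent, since $R-\delta/2\le0$.
A phase is \emph{admissible} if it is regular, or if it is fresh, contains a sign change, and ends by a halving.
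In either case $\Delta>0$.

\begin{lem}\label{lem_regular}
Every admissible phase is followed by a regular phase and satisfies
\begin{equation}
r^2\le\frac13,\qquad\frac{\Delta_+}\Delta\ge\frac{1-r^2}2,\qquad\rho_+\le\frac{2r^2}{1-r^2}. \label{eq_r}
\end{equation}
Every run has an admissible phase, and the first one is fresh.
\end{lem}

\begin{proof}
In an admissible phase, $r\le1$ and there is a first index $i_0<n$ with $|u_{i_0}|\le1/r$.
For a regular phase, $i_0=0$.
Otherwise, use the fact that a sign change requires $|u_i|<1$.
If $r\le|u|\le1/r$, then $|u-1/u|/2\le(1-r^2)/(2r)$.
By induction,
\begin{equation}
r\le|u_i|\le\frac{1-r^2}{2r},\qquad i_0<i\le n. \label{eq_range}
\end{equation}
So $r^2\le1/3$, and
\[
\Delta_+/\Delta=\tfrac12(1+\rho)-r^2\ge\tfrac12(1-r^2)\ge r|u_n| .
\]
This gives \eqref{eq_r} and shows that the next phase is regular.

The first phase is fresh.
A fresh phase that is not admissible ends by a descent or has no sign change.
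In the latter case $|x_i|$ strictly decreases, so in both cases the next phase is fresh.
If this continued forever, every halving would reduce $\sqrt R$ by more than $B$, and every descent would reduce $R$ by at least $\delta/2$.
There would then be finitely many halvings, and hence finitely many descents.
This is impossible because every phase is finite.
\end{proof}

We next control the effect of the record on derivatives.
Put
\[
P=\Bigl|\frac{x_j'}{x_j}\Bigr|,\qquad L=\frac{\Delta'}{2\Delta}=-\rho\,\frac{x_j'}{x_j},\qquad z_i=\frac{u_i'}{u_i}=\frac{x_i'}{x_i}-L,\qquad Z_i=|z_i| .
\]
Within a phase,
\begin{equation}
Z_i=\frac{2|\varphi_i'|}{|\sin2\varphi_i|},\qquad\frac{Z_{i+1}}{Z_i}=\frac{1+u_i^2}{|1-u_i^2|}=\sqrt{1+u_{i+1}^{-2}}>1. \label{eq_Z}
\end{equation}

\begin{lem}\label{lem_cone}
Every admissible phase satisfies $Z_0>0$,
\begin{equation}
Z_0\ge\bigl(\tfrac45-\min\{\rho,\tfrac1{20}\}\bigr)P\ge\tfrac34P, \label{eq_cone}
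\end{equation}
and $Z_n/3\le Z_+\le3Z_n$.
\end{lem}

\begin{proof}
We use induction over phases.
In a fresh phase, $Z_0=(1+\rho)P$.
So \eqref{eq_cone} holds in fresh phases, and $Z_0>0$ in the first admissible one.
Now take an admissible phase that satisfies \eqref{eq_cone}.
Whether it is fresh or regular, we have $|L|=\rho P\le\frac43Z_0$.
Since $R\le x_1^2$ and $R<\delta_1$, condition \eqref{eq_condition} gives $B\ge10^4\sqrt R$.

We first show that $Z_n\ge40Z_0$ if $r>1/40$ or if the record changes during the phase.
Suppose that $r>1/40$, and take $i_0$ from the preceding proof.
The steps before $i_0$ occur only in a fresh phase and do not change sign, so their total length is at most $\sqrt R$.
By \eqref{eq_range}, each later step has length at most
\[
\sqrt\Delta\,\frac{1+r^2}{2r}\le\sqrt R\,\frac{1+r^2}{2r^2}\le801\sqrt R .
\]
The total length exceeds $B$, so $n-i_0\ge13$.
As $|\sin2\varphi_{i_0}|\ge r$, \eqref{eq_Z} gives $Z_n\ge2^{13}rZ_{i_0}\ge40Z_0$.
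If instead $r=|u_m|\le1/40$ for some $m\ge1$, then \eqref{eq_Z} gives $Z_n\ge Z_m\ge Z_0/r\ge40Z_0$.

Suppose that the record does not change.
Then $\rho=r^2$, $\rho<\rho_+\le\min\{1,3r^2\}$, $P_+=P$, and
\[
z_+=z_n+(\rho_+-\rho)\,x_j'/x_j .
\]
If $\rho_+\le1/20$, then $Z_+\ge(\frac45-\rho_+)P$ and $|Z_+-Z_n|\le P/20\le Z_n/15$.
If $\rho_+>1/20$, then $r>1/40$, so $|Z_+-Z_n|\le P\le Z_n/30$.
Both cases give the claims.

Suppose that the new record is attained at index $m\ge1$.
Then $|L|\le Z_n/30$ and
\[
z_+=z_n+\rho_+z_m+(1+\rho_+)L,\qquad P_+=|z_m+L| .
\]
If $m=n$, the next phase is fresh and $Z_+=(1+\rho_+)|z_n+L|$, which suffices.
If $m<n$, put $W=Z_n/(1+\rho_+)\ge Z_n/2$.
By \eqref{eq_Z} and \eqref{eq_r},
\[
Z_n\ge\frac{1+r^2}{1-r^2}\,Z_m\ge(1+\rho_+)Z_m,
\]
so $Z_m\le W$.
Also $|L|\le W/15$.
Hence $\frac{13}{15}W\le Z_+\le3Z_n$ and $P_+\le\frac{16}{15}W$.
Since $13/16>4/5$, the claims follow.
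\end{proof}

From now on we consider only regular phases and return to global time indices.
Let $\varphi_k$ be the angle at time $k$, computed after any phase change at that time.
Put
\[
V_k=|\varphi_k'|,\qquad S_k=\max\{|\varphi_k''|,|L'|\}/V_k^2 .
\]

\begin{lem}\label{lem_jets}
If there is no halving at time $k+1$, then $V_{k+1}=2V_k$ and $S_{k+1}\le S_k/2$.
If there is one, then $V_k/3\le V_{k+1}\le12V_k$ and $S_{k+1}\le C_0(S_k+1)$, where $C_0\ge1$ is an absolute constant.
\end{lem}

\begin{proof}
The first statement is immediate.
For the second, use the local indices of the phase that ends.
The halving multiplies $u_n$ by $\sqrt{\Delta/\Delta_+}\in[1,\sqrt3]$.
Since $|\varphi'|=Z|u|/(1+u^2)$, Lemma~\ref{lem_cone} shows that $|\varphi'|$ changes by a factor in $[1/6,6]$.
Also, by \eqref{eq_cone},
\[
|L|\le\tfrac43\rho\,(|u_0|+1/|u_0|)\,|\varphi_0'|\le3|\varphi_0'| .
\]

Put $\ell=\frac12\log(\Delta/\delta)$, so that $\ell'=L$.
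According as the record is unchanged or is attained at index $m$,
\[
e^{2\ell_+}=2e^{2\ell}-1\qquad\text{or}\qquad e^{2\ell_+}=1-2e^{2\ell}\cot^2\varphi_m .
\]
In both cases, $\cot\varphi_+=\sqrt2\,e^{\ell-\ell_+}\cot\varphi_n$.
Here $e^{2\ell},e^{2\ell_+}\in[1/2,1]$ and $\cot^2\varphi_m\le1/3$, and multiplying the cotangent by a positive number is a smooth map of $\R/\pi\Z$.
So $(\varphi_+,\ell_+)$ is a function of $(\varphi_n,\varphi_m,\ell)$ whose first and second derivatives are bounded by an absolute constant.
The first two derivatives of $\varphi_m$ in $t$ are no larger in modulus than those of $\varphi_n$.
The chain rule gives the bound on $S_{k+1}$.
\end{proof}

\paragraph{Localization.}
Fix $M>0$.
It suffices to show that the set $E$ of starting points with $\sup_k|x_k|<M/2$ is null.
Below, constants and the meaning of ``$\delta$ is small'' depend only on $M$ and $B$.
Put $H=\lceil1+4M/B\rceil$, and fix $N$ so large that
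\begin{equation}
(8N+2)^{H+1}6^H\le2^{N-1},\qquad(2C_0)^H\le2^{N-1}. \label{eq_N}
\end{equation}

Consider a window of at most $N$ steps that starts with a small gap $\delta$ and in which $|x_k|\le M$.
We claim that it contains at most $H$ halvings.
Its path length is at most $M$ plus twice the sum of the moduli reached just after sign changes.
While $|x_k|\ge2\sqrt\delta$, a step keeps the sign and reduces the modulus by a factor of at most $4$.
So only the last sign change in the window can reach a modulus above $4^N\sqrt\delta$.
The path length is thus at most $3M+2N4^N\sqrt\delta\le4M$, which proves the claim.

By Lemma~\ref{lem_jets} and \eqref{eq_N}, over such a window of $N$ steps,
\begin{equation}
V_{k+N}\ge2^N6^{-H}V_k,\qquad S_{k+N}\le S_k/2+HC_0^H. \label{eq_window}
\end{equation}
Fix $t_0\in E$.
By Lemma~\ref{lem_regular}, all late phases of its run are regular and $\delta\to0$.
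By \eqref{eq_window}, we may choose a late start $k_1$ of a phase at which $\delta$ is small and $S_{k_1}<2HC_0^H+1$.
Choose a small open interval $I\ni t_0$ on which these properties and \eqref{eq_condition} persist, the decisions up to time $k_1$ are constant, $0<|x_{k_1}|<M$, and $V_{k_1}$ is bounded below.
It is enough to prove that $E\cap I$ is null, since countably many such intervals cover $E$.

We subdivide $I$ into \emph{pieces}.
The only piece of generation $k_1$ is $I$.
Let $J$ be a piece of generation $k$ whose current phase started at time $k_0\le k$, and put $i=k+1$.
Consider the four functions
\begin{equation}
\begin{gathered}
u_i,\qquad\sqrt\delta\,|u_i|-M,\qquad\sigma_i-B,\\
|u_i|-\min\bigl\{3^{-1/2},\ \sqrt\rho,\ |u_l|\ (k_0<l<i)\bigr\},
\end{gathered}\label{eq_cuts}
\end{equation}
evaluated before any phase change at time $i$.
Remove their zeros from $J$, and \emph{discard} the components on which the second function is positive.
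The remaining components are pieces of generation $k+1$.

The decisions up to time $k$ are constant on each piece of generation $k$.
For the record index this follows from $r^2\le1/3$: at a halving, $j$ becomes the last index in the phase at which the fourth function was negative, and it is unchanged if there is none.
The preceding estimates extend to all points of a piece by continuity.
No point of $E$ is discarded, and $|x_k|\le M$ on every piece of generation $k$.
By \eqref{eq_window} and Lemma~\ref{lem_jets}, there is a constant $S_*\ge1$ with $S_k\le S_*$ on all pieces.

On a piece $J$ of generation $k$, the angle $\varphi_k$ is monotone and avoids $\frac\pi2\Z$.
Call the length of $\varphi_k(J)$ the \emph{angular length} of $J$.
The bound on $S_k$ gives
\begin{equation}
\sup_JV_k\le e^{\pi S_*}\inf_JV_k. \label{eq_dist}
\end{equation}
The \emph{continuation} of $J$ is obtained by prolonging its current phase and ignoring all later tests.
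It agrees with the run up to the arrival at the next halving.

\begin{lem}\label{lem_cuts}
Consider the continuation of a piece $J$ of generation $k$ to a time $i>k$.
On an interval $J'\subseteq J$ on which $u_{k+1},\dots,u_{i-1}$ do not vanish, $\sigma_i-B$ has at most two zeros and $\{\sigma_i\le B\}$ is an interval or empty.
If $u_i$ does not vanish on $J'$ either, then the second and fourth functions in \eqref{eq_cuts} have at most one zero each.
\end{lem}

\begin{proof}
Use local indices, and put $q=2^l/|\sin2\varphi_l|\ge1$.
From $s_l=\sqrt\Delta/|\sin2\varphi_l|$ and $\varphi_l=2^l\varphi_0$, we get
\[
s_l''\ge s_l(\log s_l)''\ge s_l(\varphi_0')^2\,(4q^2-2S_*q-S_*).
\]
The last factor is at least $1$ if $q\ge S_*$.
If $q<S_*$, then that factor is bounded below, $l<\log_2S_*$, and $s_l\le S_*\sqrt\delta$.
Summing gives $\sigma_i''\ge(\varphi_0')^2(\sigma_i-C\sqrt\delta)$ for a constant $C$.
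As $\delta$ is small, $\sigma_i''>0$ wherever $\sigma_i\ge B$.
So $\sigma_i$ has no interior local maximum with value at least $B$, which proves the first statement.

If $u_i\ne0$ on $J'$, then $|u_i|$ is strictly monotone there.
This handles the second function.
At a zero of the fourth function, we claim that each term attaining the minimum has a logarithmic derivative of modulus less than $Z_i$.
This is clear for the constant, and it follows from \eqref{eq_Z} for $|u_l|$.
For $\sqrt\rho$, the modulus is $(1+\rho)P$, and we have $|u_i|=\sqrt\rho\le3^{-1/2}$.
Then \eqref{eq_Z} and \eqref{eq_cone} give
\[
Z_i\ge2Z_0\ge\tfrac32P,\qquad(1+\rho)P\le\tfrac43P,\qquad Z_i>0,
\]
and the claim follows.
So all zeros are strict crossings in the same direction, and there is at most one.
\end{proof}

Give a piece $J$ of generation $k$ the weight
\[
\omega(J)=\sqrt\delta\,/\inf_JV_k,
\]
where $\delta$ is its current gap.
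The next lemma shows that a piece of definite angular length soon loses a proportional amount of measure.

\begin{lem}\label{lem_loss}
For each $\alpha>0$, there are $N',\kappa>0$ with the following property.
If $\delta$ is small enough, also in terms of $\alpha$, then every piece $J$ of angular length at least $\alpha$ contains a set of measure at least $\kappa\,\omega(J)$ that is discarded within $N'$ generations.
\end{lem}

\begin{proof}
Constants in this proof may depend on $\alpha$.
Let $J$ have generation $k$.
The middle third of $\varphi_k(J)$ contains an odd multiple $\varphi_*$ of $\pi2^{-n-1}$, with $1\le n\le\bar n(\alpha)$.
Let $J'\subseteq J$ correspond to the arc centered at $\varphi_*$ of length $\min\{\alpha/3,2^{-\bar n}\}$.
In the continuation, the angles at times $k,\dots,k+n-1$ stay at distance at least $2^{-n}$ from $\frac\pi2\Z$ on $J'$.
So there is a constant $C$ such that, on $J'$,
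\begin{equation}
s_{k+i}\le C\sqrt\delta\quad(0\le i<n),\qquad|u_{k+i}|\le C\quad(0\le i\le n). \label{eq_moderate}
\end{equation}
By Lemma~\ref{lem_cuts}, either $\sigma_{k+n}\le B$ on the middle half of $J'$, or $\sigma_{k+n}>B$ on one of its two outer quarters.
Halves and quarters are measured by angle.

In the first case, no halving occurs on the middle half up to time $k+n$.
Its points with $\sqrt\delta\,|\cot(2^{n+1}\varphi_k)|>M$ are discarded at generation $k+n+1$, apart from finitely many.
They form an arc around $\varphi_*$ of length at least a constant times $\sqrt\delta$.
By \eqref{eq_dist}, their measure is at least a constant times $\omega(J)$.

In the second case, every point of the outer quarter has a halving by time $k+n$.
By \eqref{eq_moderate}, it is not discarded up to that halving.
By Lemma~\ref{lem_cuts}, the continuation cuts this quarter at no more than $4n$ points.
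Hence, by Lemma~\ref{lem_jets} and \eqref{eq_dist}, one of these halvings produces a piece $\tilde J\subseteq J$ whose angular length is bounded below by a positive constant, and whose weight is at least a constant times $\omega(J)$.
Repeat the construction for $\tilde J$.
Its phase has just started, so the analogue of \eqref{eq_moderate} bounds its path length by a constant times $\sqrt\delta$, which is less than $B$.
The first case therefore applies to $\tilde J$.
\end{proof}

\begin{lem}\label{lem_growth}
The sum of $\omega(J)$ over all pieces of all generations is finite.
\end{lem}

\begin{proof}
Call a piece \emph{long} if its angular length is at least $24^{-N}$, and \emph{short} otherwise.
Let $Y_k$ be the total weight in generation $k$, and let $Y_k^{\mathrm{long}}$ be the contribution of the long pieces.
Each point is discarded at most once, so Lemma~\ref{lem_loss} gives
\[
\sum_kY_k^{\mathrm{long}}\le N'|I|/\kappa<\infty .
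\]

Let $J$ be a short piece of generation $k$.
By Lemma~\ref{lem_jets}, $J$ and its descendants up to generation $k+N$ have angular length less than $2^{-N}$.
Continue any one of these pieces for at most $N$ steps.
The functions $u_i$ can vanish only where its current angle lies in $\pi2^{-N-1}\Z$, and hence at no more than one point.
By Lemma~\ref{lem_cuts}, the functions \eqref{eq_cuts} then cut the piece into at most $2(4N+1)$ intervals up to the next halving.
At most $H$ halvings occur in the window, so $J$ has at most $(8N+2)^{H+1}$ descendants in generation $k+N$.
By \eqref{eq_window} and \eqref{eq_N}, their total weight is at most $\omega(J)/2$.

By Lemma~\ref{lem_cuts}, any piece has at most $10$ children.
So a long piece $J$ has at most $10^N$ descendants after $N$ generations, each of weight at most $\omega(J)$.
Altogether,
\[
Y_{k+N}\le\tfrac12Y_k+10^NY_k^{\mathrm{long}} .
\]
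Each $Y_k$ is finite, so summing this inequality proves the lemma.
\end{proof}

Let $I_\infty$ be the set of points that belong to a piece of every generation.
It contains $E\cap I$ up to a countable set, and $s_k\le2M$ on it for all $k\ge k_1$.
For a piece $J$ of generation $k$, the change of variable from $t$ to $\varphi_k$ gives
\[
\int_{J\cap I_\infty}s_k\,dt\le\frac1{\inf_JV_k}\int_0^\pi\min\Bigl\{\frac{\sqrt\delta}{|\sin2\varphi|},\,2M\Bigr\}\,d\varphi\le C\,\omega(J)\log(1/\delta).
\]
Write $\delta(k)$ for the gap in force at step $k$.
By Lemma~\ref{lem_growth},
\[
\int_{I_\infty}\sum_{k\ge k_1}\frac{s_k}{\log(1/\delta(k))}\,dt<\infty .
\]
On the other hand, at each point of $I_\infty$, every phase from time $k_1$ on ends by a halving and has path length greater than $B$.
The integrand is therefore at least
\[
\sum_{l\ge0}\frac B{l\log2+\log(1/\delta(k_1))}=\infty .
\]
So $I_\infty$ is null, and hence so is $E$.
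Taking the union over integers $M$ proves the theorem. \qed

\appendix

\section{Subgradients Bounded Away from Zero}\label{app}

Both examples rely on small gradients near the minimizer.
For the second algorithm, a standard quasi-Fej\'er argument shows that this is necessary when there is an interior minimizer.

\begin{prop}
Suppose that the assumptions of Section~\ref{sec_assumptions} hold and that $U$ contains a minimizer.
If a run of the second algorithm satisfies $\inf_k\|g(x_k)\|_*>0$, then $f(x_k)\to f^\star$ and $x_k$ converges to a minimizer.
\end{prop}

\begin{proof}
The gaps of all the phases have a finite sum.
Indeed, the gaps of phases that end by a halving sum to at most $2\delta_1$.
Those of phases that end by a descent sum to at most $2(f(x_1)-f^\star)$.
At most one phase does not end.

Let $y\in U$ be a minimizer.
Put $\kappa=(2c-1)/(4c^2)$ and $b=1/(c\inf_k\|g(x_k)\|_*)$.
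In a phase with gap $\delta$, we have $\hat f_k\ge f^\star-\delta$.
So \eqref{eq_standard} gives
\[
D_h(y,x_{k+1})\le D_h(y,x_k)-\kappa s_k^2+e_k,\qquad e_k=\max\{0,\ b\delta s_k-\kappa s_k^2\}.
\]
The steps of a phase other than its last have $\sum s_k\le B$, and the last step has $e_k\le b^2\delta^2/(4\kappa)$.
Hence $\sum_ke_k<\infty$.
It follows that $D_h(y,x_k)$ converges and $s_k\to0$.

By strong convexity and the second fact in Section~\ref{sec_assumptions}, the iterates lie in a compact subset of $U$.
So the subgradients are bounded, and $f(x_k)-\hat f_k=s_k\|g(x_k)\|_*\to0$.
This difference is at least half the current gap, so the gap tends to zero and there are infinitely many phases.
Thus $\hat f_k\to\inf_kf(x_k)$, which equals $f^\star$ by \cite[Theorem 4.1]{YouLi}.
We conclude that $f(x_k)\to f^\star$.

Any cluster point $\bar x$ is now a minimizer in $U$.
The sequence $D_h(\bar x,x_k)$ therefore converges, and it tends to zero along a subsequence.
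Strong convexity gives $x_k\to\bar x$.
\end{proof}

The step size \eqref{eq_step} depends on how the objective is extended off the feasible set.
If \eqref{eq_kelly} is written on the simplex in $\R^2$ as $-\frac12\log x^{(1)}-\frac12\log x^{(2)}$, then $\langle\nabla f(x),x\rangle=-1$, so $\|\nabla f(x)\|_\infty\ge1$.
The proposition applies to that formulation, and the mechanism behind Theorem~\ref{thm_first} is absent from it.
Theorem~\ref{thm_first} concerns the one-variable formulation, in which the gradient vanishes at the minimizer.

\end{document}
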